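# The Value of Channel Knowledge at a Molecular Transmitter with Limited Production Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bafghi, Gohari, Mirmohseni and Nasiri-Kenari studied a Poisson Molecular Communication (MC) channel with Inter-Symbol Interference (ISI) and limited molecule production. They obtained the same achievable rate whether the impulse response is known only at the transmitter or only at the receiver. We ask how far these two results can be improved, for summable responses and bounded production per slot.

With an informed transmitter, the capacity is the infimum of the individual capacities, and their concavity assumption is unnecessary. With an informed receiver, the capacity can be zero while this infimum is arbitrarily large.

For nonincreasing responses we find the worst case up to constant factors. Suppose that a class of at most $N$ such responses admits a small rate $R$ with an informed transmitter. For finite storage, the rate guaranteed with an informed receiver has order exactly $R/\min\{N,\log(1/R)\}$. For unbounded storage with production that does not die out, the order is $R/\min\{N,\log\log(1/R)\}$.

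## I. Introduction

A molecular transmitter has to make the molecules it sends, and these molecules then linger in the medium. The model of [1] describes the first effect by a production function $f$ and the second by an impulse response $p$. The response ranges over a class $\mathcal P$, and exactly one terminal knows it.

Write $\tilde p\preceq p$ if $\tilde p=q*p$ for a nonnegative sequence $q$ of sum at most one. Theorems 4 and 5 of [1] show that if $\tilde p\preceq p$ for all $p\in\mathcal P$, then the capacity $\mathcal C(\tilde p)$ is achievable in both scenarios. The result for an informed transmitter assumes that $f$ is concave.

The most one could hope for in either scenario is $\inf_{p\in\mathcal P}\mathcal C(p)$. We show that an informed transmitter attains this value and that an informed receiver need not attain any fraction of it. Throughout, responses are summable, production per slot is bounded, and the error probability must vanish for each fixed $p$.

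Our main results concern nonincreasing responses at low rates. Here the worst-case loss depends on the storage.

- **Finite storage: a factor of order $\log(1/R)$.** A transmitter that knows the memory length can pause until the medium clears. One codebook cannot do this for many memory lengths.
- **Unbounded storage with nonvanishing production: a factor of order $\log\log(1/R)$.** Large pulses are now optimal up to a constant. Only the right pulse size is unknown, and about $\log\log(1/R)$ sizes matter.

In both cases we construct finite classes that suffer the loss, and one coding scheme that never loses more.

### A. Related works

The order $\preceq$ appears in [2], together with finite-letter capacity bounds for a known response of finite memory. For compound memoryless channels, the capacities with and without an informed encoder are classical [3], [4]. Our Theorem 1 adapts those ideas. For binary-input memoryless channels, the uniform input loses only about six percent of capacity [5]. The analogous loss here is unbounded.

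Pulsed signalling on the memoryless Poisson channel at low power is analysed in [6], [7]. We need an estimate whose constants are uniform over all nonincreasing responses, whatever their memory or gain. We know of no earlier estimate of this kind, or of an earlier separation between the two scenarios of [1].

The stopping rule in Lemma 5 is due to Lifshits [8], who used it to bound entropy numbers of critical operators. His Volterra estimate concerns a Hilbert norm and a convex kernel. We treat the Poisson divergence, arbitrary nonincreasing kernels, and noise that depends on the input.

Section II gives the model. Sections III and IV treat general and nonincreasing responses, and Section V concludes. Three lemmas are proved in the Appendix.

## II. System Model

### A. Notation and Definitions

Logarithms are natural unless a base is shown. Sequences are extended by zero to $\mathbb Z$, intervals consist of integers, and $x(I)=\sum_{i\in I}x_i$ is the *mass* of $x$ on $I$. The positive constants $c,K$ may change from line to line and depend at most on $f$.

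Let $h(\mu)=(1+\mu)\log(1+\mu)-\mu\log\mu$. This is the largest entropy of a nonnegative integer variable of mean $\mu$. At most $e^{nh(\mu)}$ nonnegative integer sequences of length $n$ have mass at most $\mu n$.

Put $\psi(e,\beta)=|e|\log(1+|e|/\beta)$. This function is convex and homogeneous of degree one, hence subadditive. It increases in $|e|$ and decreases in $\beta$. For $t\ge1$ we have $\psi(te,\beta)\le t^2\psi(e,\beta)$, so $\psi(e+e',\beta)\le2\psi(e,\beta)+2\psi(e',\beta)$. The Poisson divergence satisfies
$$\mathsf d(\lambda\|\beta)=\lambda\log\frac\lambda\beta-\lambda+\beta\le\min\Big\{\frac{(\lambda-\beta)^2}\beta,\;2\psi(\lambda-\beta,\beta)\Big\}.$$

If $U$ is a fair bit and $Y\sim\mathrm{Poisson}(\beta+sU)$, the cutoff-rate bound gives
$$I(U;Y)\ge-\log\frac{1+e^{-(\sqrt{\beta+s}-\sqrt\beta)^2/2}}2\ge c\min\Big\{1,\frac{s^2}{\beta+s}\Big\}.\tag{1}$$

For $x\ge0$ supported on $[0,n)$, let $\delta_t$ be the minimum of $x(W)/|W|$ over intervals $W\ni t$ with $|W|\le n$. Then
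$$\sum_{t:\,\delta_t<\delta}x_t\le6\delta n.\tag{2}$$
Indeed, the slots in question are covered by intervals in $(-n,2n)$ of density below $\delta$, and a minimal subcover covers each point at most twice.

### B. Channel Model

A *response* is a nonnegative sequence $p=(p_j)_{j\ge0}$ with gain $g=\sum_jp_j\in(0,\infty)$. Given the input $x$, the outputs $Y_0,\dots,Y_{n-1}$ are independent Poisson variables with means $\lambda_i=(p*x)_i$.

### C. Transmitter Model

The function $f$ is nondecreasing, with $f(s)\ge s$ and $f(0)>0$. A word is *feasible* if $0\le x_i\le s_i$, where $s_0=0$ and $s_{i+1}=f(s_i-x_i)$. As in [1], let
$$\varphi=\lim_i f^i(0),\qquad \Delta_u=\sup_{0\le s\le\varphi}(f(s)-s),\qquad \Delta_\ell=\liminf_{s\to\infty}(f(s)-s).$$
The last quantity is used only when $\varphi=\infty$. We always assume $\Delta_u<\infty$. The following facts are immediate.

- A feasible word of length $n$ has mass at most $\Delta_un$ and entries at most $\varphi$.
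- A concatenation of feasible words is feasible.
- After one silent slot, every sequence with entries at most $f(0)$ is feasible.
- Suppose that $\varphi=\infty$ and $\Delta_\ell>0$. After a long enough silence, one can send any sequence of frames of bounded length in which a frame of length $b$ has mass $\Delta_\ell b/2$.

Changing the unit of mass only rescales $p$. We may therefore normalize $\Delta_u$, or a finite $\varphi$, to one.

### D. Channel Capacity

A rate is achievable on $\mathcal P$ if there are feasible codes of that rate whose average error probability tends to zero for every $p\in\mathcal P$. Decoders may be randomized, as in [1]. The capacity is $\mathcal C_{\rm tx}(\mathcal P)$ when only the encoder may depend on $p$, and $\mathcal C_{\rm rx}(\mathcal P)$ when only the decoder may. For a single response it is $\mathcal C(p)$.

Let $\pi$ be a distribution on finitely many frames of length $\tau$, all of whose concatenations are feasible after a fixed silence. Say that $\pi$ *supports $R$ on $p$* if the following holds for some $\eta>0$. For every fixed choice of the earlier frames,
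$$I(U;Y^\eta)\ge\tau R.$$
Here $U\sim\pi$ is the current frame, and $Y^\eta$ is the output during that frame with independent $\mathrm{Poisson}(\eta)$ counts added.

**Lemma 1.** If $\pi$ supports $R$ on every $p\in\mathcal P$, then $\mathcal C_{\rm rx}(\mathcal P)\ge R$. Moreover, for $R'<R$, each such $p$ has an $\ell^1$-neighbourhood on which one sequence of encoders and decoders achieves $R'$.

*Proof.* Draw codewords of rate $R'$ with independent frames. Let $W$ be the law of $Y^\eta$. Score a codeword by summing over its frames
$$\imath=\log\frac{W(y\mid u,\text{past})}{\sum_{u'}\pi(u')W(y\mid u',\text{past})},$$
using that codeword's own past.

For a wrong codeword, $\mathbb Ee^{\rm score}=1$. For the true one, $\mathbb E[\imath\mid\text{past}]\ge\tau R$ and $\mathbb E[e^{|\imath|}\mid\text{past}]\le1+1/\min\pi$. By the Chernoff bound, the threshold $n(R+R')/2$ gives mean error at most $e^{-2an}$ for large $n$. Here $a>0$ depends only on $\pi,R,R'$. Hence, for any countable family of such pairs $(p^k,\eta_k)$, one codebook has error at most $2^ke^{-2an}$ on pair $k$, for all $k\ge1$.

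Now use the decoder for $p^k$ on another response $p$. The likelihood ratio of the two noisy outputs has second moment at most $\exp(nx_{\max}^2\|p-p^k\|_1^2/\eta_k)$, where $x_{\max}$ is the largest frame entry. By Cauchy–Schwarz, the error still vanishes when $x_{\max}^2\|p-p^k\|_1^2<a\eta_k$. Since $\ell^1$ is separable, countably many such balls cover $\mathcal P$. ∎

Our converses combine Fano's inequality with the following standard bound. If a prefix-free description $V$ of the input has length $\mathrm{len}$ nats and determines $\tilde\lambda$, then
$$I(X;Y)\le H(V)+I(X;Y|V)\le\mathbb E\Big[\mathrm{len}+\sum_{0\le i<n}\mathsf d(\lambda_i\|\tilde\lambda_i)\Big].\tag{3}$$
It shows that a long flat part of the response acts only as noise.

**Lemma 2.** Fix $G,\eta>0$ and an integer $T\ge0$, and let $L$ be large enough. Suppose that inputs have mass at most $n$ and that $\lambda=s+B$, where $B_i=\frac GLx((i-L,i])$. There is a function $\hat B$ of the input such that
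$$\hat B_i\ge\eta+\tfrac GL\,x((i-L,i+T])\quad\text{for all }i,$$
and, for any $\hat s\ge0$ described in $\mathrm{len}$ nats given $\hat B$,
$$I(X;Y)\le9\eta n+\mathbb E\Big[\mathrm{len}+2\sum_{0\le i<n}(s_i-\hat s_i)^2/\hat B_i\Big].$$
The same bound holds if $B$ and $\hat B$ are both delayed.

*Proof.* Put $\hat M_i=\eta\lfloor Gx((-\infty,i])/(\eta L)\rfloor$ and $\hat B_i=\hat M_{i+T}-\hat M_{i-L}+2\eta$. Describing $\hat M$ takes $nh(G/(\eta L))\le\eta n$ nats. Over any $n$ slots, $\sum(\hat B_i-B_i)\le3\eta n+GTn/L\le4\eta n$. Apply (3) with $\tilde\lambda=\hat s+\hat B$, using $\mathsf d(\lambda\|\tilde\lambda)\le2(s-\hat s)^2/\hat B+2(\hat B-B)$. ∎

## III. MC Network With General ISI

**Theorem 1.** For every $f$ as in Section II and every class $\mathcal P$ of responses,
$$\mathcal C_{\rm tx}(\mathcal P)=\inf_{p\in\mathcal P}\mathcal C(p).$$
If $|\mathcal P|=N<\infty$, then $\mathcal C_{\rm rx}(\mathcal P)\ge\mathcal C_{\rm tx}(\mathcal P)/N$.

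*Proof.* The infimum is clearly an upper bound. Let $R<R_1<\inf_p\mathcal C(p)$ and fix $p$. For large $\tau$, the uniform distribution $\pi_p$ on a good code of length $\tau$ gives mutual information at least $\tau R_1$ in an empty medium.

Arbitrary earlier feasible frames of length $\tau$ add an intensity $\beta_i$ at position $i$ of the current frame, with
$$\sum_{i_0\le i<\tau}\beta_i\le2\Delta_u\tau\sum_{j>i_0}p_j.$$
Use this with $i_0=0$ and with $i_0=\lceil\sqrt\tau\rceil$. The interfering counts, together with the added counts, then have entropy at most $\tau(h(\eta)+o(1))$. Adding an independent vector lowers mutual information by at most its entropy. So for small $\eta$ and large $\tau$, $\pi_p$ supports $R$ on $p$, whatever feasible frames precede it.

If $|\mathcal P|=N$, concatenate independent frames from the $N$ distributions $\pi_p$. The result supports $R/N$ on every member, and Lemma 1 gives the second claim.

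For the first claim, cover $\mathcal P$ by countably many of the neighbourhoods in Lemma 1. The transmitter uses the code of a neighbourhood containing $p$, say the $k$-th. It then appends two runs of $\lfloor\sqrt n\rfloor$ slots, with amplitudes $f(0)$ and $f(0)/k$. Since $p$ is summable and the inputs are bounded, the ratio of the counts in the two runs tends to $k$ in probability. The receiver thus learns which decoder to use. ∎

**Theorem 2.** For every $f$ as in Section II and every $R$, there is a countable class of finitely supported responses with $\mathcal C_{\rm tx}\ge R$ and $\mathcal C_{\rm rx}=0$.

*Proof.* Let $\Delta_u=1$. Take the responses $\alpha\mathbf 1_{\{0\}}+\frac GL\mathbf 1_{[L,2L)}$ for all positive integers $G,L$. A transmitter that uses only the first $L$ of every $3L$ slots avoids the echo. It attains a third of the memoryless capacity with peak intensity $\alpha f(0)$. For large $\alpha$, Theorem 1 therefore gives $\mathcal C_{\rm tx}\ge R$.

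Fix $\eta>0$, and choose $Q$ with $h(1/Q)\le\eta$. Put $x'_i=x_i-Q\lfloor x_i/Q\rfloor$ and $A_L(i)=x'((i-L,i])/L$. Lemma 2, with $\hat s=\alpha(x-x')$, gives
$$I(X;Y)\le10\eta n+2\alpha^2\,\mathbb E\sum_i\frac{(x'_i)^2}{\eta+GA_L(i-L)}.\tag{4}$$

The parallelogram law gives $\|A_L-A_L(\cdot-L)\|_2^2=4(\|A_L\|_2^2-\|A_{2L}\|_2^2)$, and $\|A_L\|_2^2\le Qn$. Average over $N$ successive doublings of $L$, and divide the slots into three groups.

- On average, at most $4Qn/(N\delta^2)$ slots have $|A_L(i)-A_L(i-L)|>\delta$.
- By (2), the slots with $A_L(i)<2\delta$ carry $x'$-mass at most $12\delta n$.
- All other slots have $A_L(i-L)\ge\delta$.

The averaged sum in (4) is thus at most
$$n\Big(\frac{4Q^3}{N\delta^2\eta}+\frac{12Q\delta}\eta+\frac Q{G\delta}\Big).$$
Choose $\delta$ small, then $N$ and $G$ large, and finally the first $L$ large. Fano's inequality gives $\mathcal C_{\rm rx}\le11\eta$, and $\eta$ was arbitrary. ∎

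## IV. MC Network With Decaying ISI

Theorem 2 relies on a delayed echo. From now on responses are nonincreasing, as happens when a unimodal diffusion profile is sampled from its peak onward.

**Definition 1.** For $1\le N\le\infty$, let $\rho_f(R,N)$ be the infimum of $\mathcal C_{\rm rx}(\mathcal P)$ over classes of at most $N$ nonincreasing responses with $\mathcal C_{\rm tx}(\mathcal P)\ge R$.

**Example 1.** Let $\mathcal P=\{L\mathbf 1_{[0,L)}:L\ge1\}$. Any $\tilde p$ below all its members is summable, and its generating function vanishes at every nontrivial root of unity. Hence $\tilde p=0$, and the bounds of [1] give rate zero. By (1) and Lemma 1, on-off keying nevertheless gives $\mathcal C_{\rm rx}(\mathcal P)>0$.

**Theorem 3.** Suppose that $\varphi<\infty$. There are $c,K,R_0>0$, depending only on $f$, such that for all $0<R\le R_0$ and all $N$,
$$\frac{cR}{\min\{N,\log(1/R)\}}\le\rho_f(R,N)\le\frac{KR}{\min\{N,\log(1/R)\}}.$$

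**Theorem 4.** Suppose that $\varphi=\infty$ and $\Delta_\ell>0$. There are $c,K,R_0>0$, depending only on $f$, such that for all $0<R\le R_0$ and all $N$,
$$\frac{cR}{\min\{N,\log\log(1/R)\}}\le\rho_f(R,N)\le\frac{KR}{\min\{N,\log\log(1/R)\}}.$$

The lower bounds rest on a converse for a single response. For $T$ a power of two, define
$$P(\ell)=\sum_{j<\ell}p_j,\qquad\Gamma(T)=\frac{P(T)^2}g,$$
$$\mathcal E(b,\ell)=\sum_{j<\ell}p_j\log\Big(1+\frac{bp_j}g\Big),\qquad\Phi(T)=\max_{0\le k\le\log_2T}\mathcal E\big((k+1)T,\,2^{-k}T\big).$$

**Theorem 5.** There is an absolute constant $K_0$ such that the following hold for every nonincreasing response $p$ and every power of two $T$.

(a) If $\Delta_u\le1$, then $\mathcal C(p)\le K_0\,(1/T+\Phi(T))$.

(b) If $\varphi\le1$, then $\mathcal C(p)\le K_0(1+\log T)(1/T+\Gamma(T))$.

**Remark 1.** By Theorems 3 and 4, no improvement of [1, Theorem 5] can guarantee a fixed fraction of $\inf_p\mathcal C(p)$, even for nonincreasing responses. In the worst case, serving the $N$ responses one at a time is order-optimal until $N$ reaches $\log(1/R)$ or $\log\log(1/R)$, respectively.

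**Remark 2.** In the setting of Theorem 4, let $\Delta_u=1$, and let $T^*$ be the least power of two with $T\Phi(T)\ge1$. If $T^*\ge2$, then Theorem 5(a) at $T^*/2$ and (6) below give $c/T^*\le\mathcal C(p)\le K/T^*$. This determines the capacity of every such response within a constant factor.

*Proof of Theorem 3.* Let $\varphi=1$ and $\gamma=f(0)$.

*Lower bound.* Suppose that $\mathcal C_{\rm tx}(\mathcal P)\ge R$. Let $T$ be the least power of two with $2K_0(1+\log T)/T\le R$, so that $T\le K\log(1/R)/R$. By Theorem 5(b), every $p\in\mathcal P$ has $\Gamma(T)\ge1/T$.

Use frames of length $T$ that are identically $0$ or identically $\gamma$, with equal probability, and take $\eta=g$. The total count in a frame has background at most $2gT$. Its signal is $\gamma\sum_{j=1}^TP(j)$, which lies in $[\gamma TP(T)/2,\,gT]$. By (1), each frame carries at least $c$ nats. Lemma 1 gives $\mathcal C_{\rm rx}\ge c/T$, and Theorem 1 gives $\mathcal C_{\rm rx}\ge R/N$.

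*Upper bound.* We may assume $N\le\lceil\log(1/R)\rceil$. For $G\ge2$ and large $L_0$, put $L_r=2^rL_0$ and
$$p^{(r)}=\mathbf 1_{\{0\}}+\frac G{L_r}\mathbf 1_{[0,L_r)},\qquad1\le r\le N.$$

On $p^{(r)}$, alternate $L_r$ independent fair symbols from $\{0,\gamma\}$ with $L_r$ silent slots. With $\eta=1$, the background in active slot $t$ is at most $1+Gt/L_r$. The chain rule, (1) and Lemma 1 give
$$\mathcal C(p^{(r)})\ge\frac c{L_r}\sum_{0\le t<L_r}\frac1{2+Gt/L_r}\ge c_1\frac{\log G}G,\tag{5}$$
where $c_1$ depends only on $f$.

Now take any feasible $x$ and put $y_i=x_i+G^{-2}$ for $i\in\mathbb Z$. Let $A_r(i)=y((i-L_r,i])/L_r$, which lies in $[G^{-2},2]$. Lemma 2, with $\eta=1/G$ and $\hat s=0$, gives
$$I(X;Y^{(r)})\le\frac{9n}G+\frac2G\,\mathbb E\sum_{0\le i<n}\frac{y_i}{A_r(i)}.$$

Write $\ell=L_{r-1}$. For $t<i\le t+\ell$, the window defining $A_r(i)$ contains $(t-\ell,i]$. Hence
$$\sum_{t<i\le t+\ell}\frac{y_i}{A_r(i)}\le2\ell\sum_{t<i\le t+\ell}\frac{y_i}{y((t-\ell,i])}\le2\ell\log\frac{2A_r(t+\ell)}{A_{r-1}(t)}.$$
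Sum over $-\ell\le t<n$ and divide by $\ell$. With $H_r=\sum_{0\le i<n}\log A_r(i)$, we obtain
$$\sum_{0\le i<n}\frac{y_i}{A_r(i)}\le2n\log2+2(H_r-H_{r-1})+O(1),$$
where the last term is bounded uniformly in $n$ and $x$.

These bounds telescope in $r$, and $H_N-H_0\le n\log(2G^2)$. Averaging over $r$ gives
$$\mathcal C_{\rm rx}\le\frac KG\Big(1+\frac{\log G}N\Big).$$
Take $G=c_1\log(1/R)/R$. For small $R$, (5) and Theorem 1 give $\mathcal C_{\rm tx}\ge R$, while $\mathcal C_{\rm rx}\le KR\,(1/\log(1/R)+1/N)$. ∎

*Proof of Theorem 4.* Let $\Delta_u=1$ and $\gamma=\Delta_\ell/2$.

*Lower bound.* Fix a large even integer $K_2$, depending only on $\gamma$. A frame of *mode* $r$ has length $b=K_22^rT$. It contains one pulse of mass $\gamma b$, placed uniformly in its first half.

Whatever modes were used earlier, the last $m$ slots before a frame have mass at most $2m$, for every $m$. A nonincreasing $p$ is a nonnegative combination of the sequences $\mathbf 1_{[0,L)}$. Earlier frames therefore contribute intensity at most $2g$. Taking $\eta=g$ and adding further noise, we may assume that the background equals $3g$.

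We claim that
$$\Phi(T)\ge\frac1{4T}\ \Longrightarrow\ \text{some mode }0\le r\le1+\log_2(1+\log_2T)\text{ carries at least }\frac1{6K_2T}\text{ nats per slot}.\tag{6}$$
Let $k$ attain $\Phi(T)$, put $\ell=2^{-k}T$, and choose $r$ with $k+1\le2^r<2(k+1)$. Then $\kappa=\log(b/\ell)$ satisfies
$$\max\{\log K_2,\,2^r/3\}\le\kappa\le\log K_2+2^{r+1}.$$
The quantity $d$ of Lemma 3 in the Appendix is at least $\gamma^2b\,\mathcal E(b,\ell)/3\ge\gamma^2K_22^r/12$. For large $K_2$, that lemma gives at least $\kappa/2\ge2^r/6$ nats per frame. This proves (6).

Suppose that $\mathcal C_{\rm tx}(\mathcal P)\ge R$, and choose a power of two $T\in[2K_0/R,4K_0/R)$. By Theorem 5(a), every $p\in\mathcal P$ has $\Phi(T)\ge1/T$. Give equal time to each mode in (6). Lemma 1 then gives $\mathcal C_{\rm rx}\ge cR/\log\log(1/R)$. Theorem 1 again gives $R/N$.

*Upper bound.* Let $T$ be a large power of two. We may assume $N\le\log_2\log_2T$. For $1\le r\le N$, put
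$$k_r=2^r,\qquad\ell_r=2^{-k_r}T,\qquad G=4T,\qquad\alpha_r^2=\frac G{k_r\ell_rT^2},$$
$$p^{(r)}=\alpha_r\mathbf 1_{[0,\ell_r)}+\frac GL\mathbf 1_{[0,L)},$$
where $L$ is a large multiple of $2T$.

We have $(k_r+1)T\alpha_r\le G$, so the gain is at most $2G$. Consequently
$$\Phi(T)\ge\frac{\ell_r\alpha_r^2k_rT}{4G}=\frac1{4T}.$$
By (6) and Theorem 1, $\mathcal C_{\rm tx}\ge1/(6K_2T)$. It suffices to prove $\mathcal C_{\rm rx}\le K/(NT)$, and then take the largest $T$ with $1/(6K_2T)\ge R$.

Apply Lemma 2 with $\eta=1/(NT)$. Fix $r$, drop it from the notation, and cut time into blocks $J=[j\ell,(j+1)\ell)$. Put $F(i)=\alpha\,x(J\cap(-\infty,i])$. Block $J$ contributes $F(i)-F(i-\ell)$ to $s_i$, and this contribution is supported on $J'=J\cup(J+\ell)$. Define
$$\beta_J=\min_{J'}\hat B,\qquad\sigma=\sqrt{\beta_J/\ell},\qquad u_J=\alpha x(J)/\sigma.$$
We approximate the contribution in one of two ways.

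- If $u_J^2\le k$, use zero. The total squared error is at most $2\beta_Ju_J^2$.
- Otherwise let $\nu=\lceil u_J\rceil$, and cut $J$ into at most $\nu$ cells of at most $\lceil\ell/\nu\rceil$ slots. On each cell, replace $F$ by its value at the last slot, rounded down to a multiple of $\sigma$. Keep the approximation constant after $J$. Given $\nu$, there are at most $4^\nu$ outcomes. The squared error in $F$ on $J$ is at most $2\ell\sigma^2+2(\ell/\nu)\sigma^2u_J^2$. So the contribution has squared error at most $K\beta_Ju_J$.

Give the first case probability $1-4^{-k}$, and each outcome of the second probability $4^{-k}8^{-\nu}$. Use the corresponding description lengths. Every slot lies in at most two sets $J'$, so
$$I(X;Y^{(r)})\le9\eta n+K\,\mathbb E\sum_J\big[4^{-k_r}+u_J+\min\{u_J^2,k_r\}\big]+O(1).\tag{7}$$

To sum over $r$, we bound all the $u_J$ by one measure. Cut time into periods of length $L/2$, and let $M_i$ be the input mass from the start of the current period through slot $i$. Put
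$$\zeta_i=2\sqrt L\,\big(\sqrt{M_i}-\sqrt{M_i-x_i}\big).$$
A period of input mass $M$ has $\zeta$-mass $2\sqrt{LM}\le L+M$. Thus $\zeta$ has total mass at most $3n+L$. Lemma 2 gives $\beta_J\ge GM_{\max J}/L$, and therefore
$$u_J\le\frac{\zeta(J)}{T\sqrt{k_r}}.$$

The first two terms in the bracket of (7), summed over $J$ and $r$, are at most $\frac{Kn}T\sum_r(2^{-k_r}+k_r^{-1/2})+O(1)$. For the third, put $v_J=\zeta(J)/(k_rT)$. Then
$$\min\{u_J^2,k_r\}\le\frac{\zeta(J)}T\min\{v_J,1/v_J\}.$$
The blocks containing a fixed slot shrink as $r$ grows, while $k_r$ doubles. So $v_J$ at least halves at each step, and the sum of $\min\{v_J,1/v_J\}$ over these blocks is at most $4$.

Altogether $\sum_rI(X;Y^{(r)})\le Kn/T+O(1)$. Fano's inequality gives $\mathcal C_{\rm rx}\le K/(NT)$. ∎

*Proof of Theorem 5.* All constants in this proof are absolute. Under either hypothesis, inputs have mass at most $n$. We will use
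$$\Phi(2T)\le4\Phi(T),\qquad\Gamma(2T)\le4\Gamma(T),\qquad\Phi(1)\le\Gamma(T)\le2\Phi(T).\tag{8}$$
The first inequality follows from $\mathcal E(2b,2\ell)\le4\mathcal E(b,\ell)$, and from $\mathcal E(4b,1)\le4\mathcal E(b,1)$ for the additional index $k$. The last is Jensen's inequality. The others are immediate.

Replacing $p$ by $p\mathbf 1_{[0,n)}$ leaves the outputs unchanged. For large $n$ it at most doubles $\Phi$ and $\Gamma$. So assume that $p$ is supported on $[0,n)$.

*Step 1: pieces with a guaranteed background.* With $\delta_t$ as in (2), let $x^{(0)}$ be the part of $x$ where $\delta_t\ge1$. For $m\ge1$, let $x^{(m)}$ be the part where $2^{-m}\le\delta_t<2^{1-m}$. By (2), $x^{(m)}$ has mass at most $12\cdot2^{-m}n$.

For $a\ge0$, define $\theta_a\in(0,p_0]$ by $\sum_j\min(p_j,\theta_a)=2^{-a}g$, and put
$$q^{(a)}=\min(p,\theta_a)-\min(p,\theta_{a+1}).$$
These layers sum to $p$. Layer $a$ is nonincreasing, has mass $2^{-a-1}g$, and has support $[0,L_a)$ with $P(L_a)\ge g/2$. Since $\min(p_j,\theta_a)/p_j$ is nondecreasing in $j$,
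$$\sum_{j<\ell}q^{(a)}_j\le2^{-a}P(\ell)\quad\text{for all }\ell.\tag{9}$$

For the piece $\lambda^{m,a}=q^{(a)}*x^{(m)}$, write $\epsilon=2^{-m-a}$ and $\beta=\epsilon g/8$. Let $\mathcal A$ be its support in $[0,n)$.

The next layer $q^{(a+1)}$ is constant on $[0,L_a)$. It is therefore a nonnegative combination of sequences $\mathbf 1_{[0,L)}$ with $L_a\le L\le n$. For $i\in\mathcal A$, each window $(i-L,i]$ of such a length contains a slot with $\delta_t\ge2^{-m}$. Hence $(q^{(a+1)}*x)_i\ge2\beta$. Summing the geometric series in $m$, and then summing over $a$, gives
$$\lambda\ge\sum_{m,a}\beta\mathbf 1_{\mathcal A}.\tag{10}$$

*Step 2: describing the supports.* Write $L=L_a$. The set $\mathcal A$ has at most $2n/L$ components. If $\beta L\le1$, take $\hat{\mathcal A}=[0,n)$. Otherwise let $\hat{\mathcal A}$ be the union of the grid intervals of length $\lceil1/\beta\rceil$ that meet $\mathcal A$.

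In the latter case $\beta|\hat{\mathcal A}\setminus\mathcal A|\le4n/L$, and $\hat{\mathcal A}$ has at most $4n/L$ endpoints among at most $3\beta n$ grid points. It can thus be described in $(4n/L)(1+\log(1+\beta L))$ nats. In both cases,
$$\mathrm{len}(\hat{\mathcal A})+\beta|\hat{\mathcal A}\setminus\mathcal A|\le Kn\min\{\beta,(\beta/L^2)^{1/3}\}\le Kn\epsilon^{1/3}\big(1/T+\Gamma(T)\big).\tag{11}$$
For the last inequality, if $L\le T$ then $g\le4\Gamma(T)$. If $L>T$, then $P(T)\ge Tg/(2L)$, so $g/L^2\le4\Gamma(T)/T^2$, and the AM–GM inequality applies.

*Step 3: describing the pieces.* By (9), Lemma 5 in the Appendix applies to $q=2^aq^{(a)}$ and $x'=2^mx^{(m)}/12$. Apply it at a scale $T'$ chosen below, obtaining $\hat x$. Put $\hat\lambda^{m,a}=12\epsilon\,q*\hat x$.

Keep only the $O(\log^2n)$ pieces with $m+a\le3\log_2n$. For large $n$, the others have total mass at most $1/n$. With sums over the kept pieces, set
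$$\tilde\lambda=\frac1n+\max\Big\{\sum\hat\lambda^{m,a}\mathbf 1_{\hat{\mathcal A}},\ \sum\beta\mathbf 1_{\hat{\mathcal A}}\Big\}.$$
By (10),
$$|\lambda-\tilde\lambda|\le\frac2n+\sum\big(|\lambda^{m,a}-\hat\lambda^{m,a}|+\beta\mathbf 1_{\hat{\mathcal A}\setminus\mathcal A}\big)\mathbf 1_{\hat{\mathcal A}}.$$

Now use (3) and the subadditivity of $\psi$, giving each piece its own background $\beta$. Up to $o(n)$, the mutual information is at most $K$ times the sum, over pieces, of (11) and
$$\frac n{T'}+\epsilon\sum_{0\le i<n}\psi\big((q*(x'-\hat x))_i,\,g\big).\tag{12}$$

*Step 4: choosing the scales.* For (a), take $T'=2^{\lceil(m+a)/3\rceil}T$. By Lemma 5(a) and (8), expression (12) is at most $Kn\epsilon^{1/3}(1/T+\Phi(T))$. Since $\sum_{m,a}\epsilon^{1/3}<\infty$, part (a) follows.

For (b), note that $x'\le2^m$.

- If $m\le3\log_2T$, use Lemma 5(b) with $T'=2^{\lceil a/3\rceil}T$. Then (12) is at most $Kn2^{-a/3}(1/T+\Gamma(T))$.
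- For larger $m$, use Lemma 5(a) with $T'=2^{\lceil(m+a)/3\rceil}$. Then (12) is at most $Kn\epsilon^{1/3}(1+\Phi(1))$. These terms sum to at most $Kn(1+\Gamma(T))/T$.

Summing over all pieces proves (b). ∎

## V. Conclusions

The two ISI scenarios of [1] have different capacities. An informed transmitter attains $\inf_p\mathcal C(p)$. An informed receiver can lose the whole rate when echoes are allowed. For nonincreasing responses at low rates, its worst-case loss has order $\log(1/R)$ with finite storage, and $\log\log(1/R)$ with unbounded storage and $\Delta_\ell>0$.

We have not optimized the constants, and we do not claim that the extremal responses arise from a particular diffusion geometry. The order of the loss when $\varphi=\infty$ and $\Delta_\ell=0$ remains open.

## References

[1] H. G. Bafghi, A. Gohari, M. Mirmohseni, and M. Nasiri-Kenari, "Diffusion based molecular communication with limited molecule production rate," arXiv:1802.08965, 2018.

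[2] H. Arjmandi, G. Aminian, A. Gohari, M. Nasiri-Kenari, and U. Mitra, "Capacity of diffusion based molecular communication networks over LTI-Poisson channels," arXiv:1410.3988, 2014.

[3] D. Blackwell, L. Breiman, and A. J. Thomasian, "The capacity of a class of channels," *Ann. Math. Statist.*, vol. 30, 1959.

[4] J. Wolfowitz, *Coding Theorems of Information Theory*, 3rd ed. Springer, 1978.

[5] N. Shulman and M. Feder, "The uniform distribution as a universal prior," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[6] A. Lapidoth, J. H. Shapiro, V. Venkatesan, and L. Wang, "The discrete-time Poisson channel at low input powers," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] L. Wang and G. W. Wornell, "A refined analysis of the Poisson channel in the high-photon-efficiency regime," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[8] M. A. Lifshits, "Bounds for entropy numbers for some critical operators," arXiv:1002.1377, 2010.

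## Appendix

**Lemma 3.** Let $b$ be even, let $U$ be uniform on $[0,b/2)$, and put $\beta=3g$ and $s_j=\gamma bp_j$, where $0<\gamma\le1$. Given $U$, let $Y_i\sim\mathrm{Poisson}(\beta+s_{i-U})$ independently for $0\le i<b$. Define
$$w_j=\log(1+s_j/\beta),\qquad d=\sum_{j<\ell}s_jw_j,\qquad\kappa=\log(b/\ell).$$
There is an absolute constant $K_1$ such that $\kappa\ge K_1$ and $d\ge K_1\kappa$ imply $I(U;Y)\ge\kappa/2$.

*Proof.* Put $v_j=\min(w_j,\kappa)$ and $d'=\sum_{j<\ell}s_jv_j$.

*Case 1: $d'\ge256\kappa$.* Mark position $u$ if $Z_u=\sum_{j<\ell}v_j(Y_{u+j}-\beta)\ge3d'/4$. The variable $Z_U$ has mean $d'$. Since $\beta v_j\le s_j$, its variance is at most $2\kappa d'$. So $U$ is marked with probability at least $7/8$.

For $u\le U-\ell$, the statistic sees only background, and
$$\log\mathbb Ee^{Z_u}=\sum_j\beta(e^{v_j}-1-v_j)\le\tfrac12\sum_j\beta v_j(e^{v_j}-1)\le d'/2.$$
The expected number of such marked positions is at most $be^{-d'/4}\le\ell/8$.

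Thus $U$ is among the first $2\ell$ marked positions with probability at least $3/4$. An independent copy of $U$ is among them with probability at most $4\ell/b$. Data processing gives $I(U;Y)\ge\frac34\log\frac b{4\ell}-\log2\ge\kappa/2$.

*Case 2: $d'<256\kappa$.* Let $J=\{j<\ell:w_j>\kappa\}$. Then $\sigma=\sum_Js_j\le256$ and $\sum_Js_jw_j\ge d-256\kappa$. Put
$$\Lambda_u=1+\sum_{j\in J}(s_j/\beta)Y_{u+j}.$$
For $j\in J$, the first count due to the pulse occurs at lag $j$ with probability at least $s_je^{-\sigma}$. On that event $\log\Lambda_U\ge w_j$. For an independent copy $U'$, we have $\mathbb EY_{U'+j}\le\beta+2g$, so $\mathbb E\Lambda_{U'}\le1+2\sigma$. The Donsker–Varadhan inequality gives
$$I(U;Y)\ge\mathbb E\log\Lambda_U-\log\mathbb E\Lambda_{U'}\ge e^{-256}(K_1-256)\kappa-\log513.$$
This is at least $\kappa/2$ for large $K_1$. ∎

In the next two lemmas, $p$ is a nonincreasing response. The sequence $q$ is nonnegative and nonincreasing on $j\ge0$, with $\sum_{j<\ell}q_j\le P(\ell)$ for all $\ell$. Write $\psi(e)=\psi(e,g)$. By weak majorization,
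$$\sum_{j<\ell}\psi(bq_j)\le\sum_{j<\ell}\psi(bp_j)=b\,\mathcal E(b,\ell).\tag{13}$$
With $\nabla D(i)=D(i)-D(i-1)$, we have for every $\theta\ge0$
$$q*\nabla D=(q-\theta)^+*\nabla D+\big(\nabla\min(q,\theta)\big)*D.\tag{14}$$
The positive and negative parts of $\nabla\min(q,\theta)$ each have mass at most $\theta$.

**Lemma 4.** Let $0\le D\le b$ and $e=q*\nabla D$. Let $W$ be an interval, and let $V$ be the sum of $|\nabla D|$ over $W$ and the $\ell$ preceding slots. Then
$$\sum_{i\in W}\psi(e_i)\le\big(b|W|/\ell+V\big)\,\mathcal E(b,\ell).$$

*Proof.* Put $y_0=bq_{\ell-1}$. For $y\ge y_0$, use (14) with $\theta=y/b$. Its second term is at most $y$ in absolute value, and $(q-\theta)^+$ is supported on $[0,\ell)$. Hence
$$\sum_{i\in W}(|e_i|-y)^+\le\frac Vb\sum_{j<\ell}(bq_j-y)^+.$$
On $z\ge0$, the convex function $(\psi(z)-\psi(y_0))^+$ is a nonnegative mixture of the functions $(z-y)^+$ with $y\ge y_0$. Therefore
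$$\sum_{i\in W}\psi(e_i)\le|W|\psi(y_0)+\frac Vb\sum_{j<\ell}\psi(bq_j).$$
Since $\ell\psi(y_0)\le\sum_{j<\ell}\psi(bq_j)$, the claim follows from (13). ∎

**Lemma 5.** Let $T$ be a power of two. Consider inputs $x\ge0$ on $[0,n)$ with mass at most $n$. In each case below there is a map $x\mapsto\hat x\ge0$, taking at most $2^{6\lceil n/T\rceil}$ values, such that $e=q*(x-\hat x)$ satisfies the stated bound.

(a) For all such inputs, $\sum_{0\le i<n}\psi(e_i)\le134\,n\,\Phi(T)$.

(b) For inputs with $x\le Q$, where $Q\ge1$, $\sum_{0\le i<n}\psi(e_i)\le36\,nQ\,\Gamma(T)$.

*Proof.* (a) Put $\ell_k=2^{-k}T$ and $b_k=(k+1)T$. Following [8], call a dyadic interval of length $\ell_k$ *heavy* if its mass exceeds $b_k$, and *light* otherwise. Start from blocks of length $T$, and halve heavy intervals until every cell is light or a single slot.

The minimal heavy intervals are disjoint. One at depth $k$ has $k+1$ ancestors, counting itself, and mass above $(k+1)T$. So there are at most $n/T$ heavy intervals. It follows that there are at most $2\lceil n/T\rceil$ cells and at most $2^{3\lceil n/T\rceil}$ possible partitions.

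Move the mass of each cell to its last slot, obtaining $\bar x$. Round the cumulative sums of $\bar x$ down to multiples of $T$, obtaining $\hat x$. Given the partition, $\hat x$ has at most $2^{3\lceil n/T\rceil}$ possible values. Lemma 4, with $b=\ell=T$ and $V\le2n$, gives
$$\sum_{0\le i<n}\psi\big((q*(\bar x-\hat x))_i\big)\le3n\Phi(T).\tag{15}$$

It remains to bound the error of moving the mass. The cumulative sum of $x-\bar x$ equals $\sum_kD_k$, where $D_k$ is supported on the light cells $I$ of depth $k$ and $0\le D_k\le x(I)$ on $I$. Let $m_k$ be the total mass of these cells. Put $e_k=q*\nabla D_k$ and $e_{\le k}=\sum_{k'\le k}e_{k'}$.

The function $\sum_{k'\le k}D_{k'}$ lies in $[0,b_k]$. An interval of length $2\ell_k$ meets at most three cells of depth at most $k$, so the function has variation at most $6b_k$ there. Use $y\log(1+|z|/g)\le\psi(y)+\psi(z)$ with $y=b_kq_j$, followed by (13) and Lemma 4. For every $t$ this gives
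$$\sum_{j<\ell_k}q_j\log\Big(1+\frac{|e_{\le k}(t+j)|}g\Big)\le8\,\mathcal E(b_k,\ell_k)\le8\Phi(T).\tag{16}$$

Next apply (14) to $D_k$ with $\theta=q_{\ell_k-1}$. We have
$$\|\nabla D_k\|_1\le2m_k,\qquad D_k\le\sum_Ix(I)\mathbf 1_I,\qquad\theta\mathbf 1_{[0,\ell_k)}\le q\mathbf 1_{[0,\ell_k)}.$$
Hence $|e_k|$ is bounded by a nonnegative combination of translates of $q\mathbf 1_{[0,\ell_k)}$, with total weight at most $4m_k$.

Since $\psi$ is convex and $|\psi'(z)|\le2\log(1+|z|/g)$,
$$\psi(e_{\le k})-\psi(e_{\le k-1})\le2|e_k|\log(1+|e_{\le k}|/g).$$
By (16), the sum of the right side over all slots is at most $64m_k\Phi(T)$. Summing over $k$ gives $\sum_i\psi((q*(x-\bar x))_i)\le64n\Phi(T)$. Together with (15) and $\psi(e+e')\le2\psi(e)+2\psi(e')$, this proves (a).

(b) Let $\hat x$ be constant on blocks of length $T$. At block ends, let its cumulative sums be those of $x$ rounded down to multiples of $T$. There are at most $4^{\lceil n/T\rceil}$ choices.

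On $[0,n)$, the cumulative sum $D$ of $x-\hat x$ satisfies
$$\|D\|_\infty\le2QT,\qquad\|D\|_1\le2nT,\qquad\|\nabla D\|_\infty\le2Q,\qquad\|\nabla D\|_1\le2n.$$
Use (14) with $\theta=q_{T-1}\le P(T)/T$. On $[0,n)$ this gives $\|e\|_\infty\le6QP(T)$ and $\|e\|_1\le6nP(T)$. The bound $\psi(e_i)\le e_i^2/g$ completes the proof. ∎
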